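# Tubal rank versus tube length in fixed-threshold tensor approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tubal rank-revealing algorithms treat the Fourier slices of an $n_1\times n_2\times n_3$ tensor separately. Their output generally has tubes of length $n_3$, even if the input has only $d+1$ consecutive nonzero frontal slices. This paper determines how far the tubes can be shortened. Let such a tensor $\mathcal A$ have numerical tubal rank at most $k$ within a threshold $\tau$, let $\|\mathcal A\|_2\le\kappa\tau$, and allow tubal rank $R$, where $1\le m=\lfloor R/k\rfloor\le d$. We construct a real approximation with spectral error at most $2(1+\frac2\pi\ln m)\tau$ and tube length $O(m^3d\kappa^{1/m})$, without any gap assumption. For fixed $m$ and sufficiently large $\kappa$ and $n_3$, an explicit example shows that length $\Omega(d\kappa^{1/m})$ is necessary for any fixed multiple of $\tau$. Hence the optimal exponent of $\kappa$ is $1/\lfloor R/k\rfloor$. For $R=k$, the order $d\kappa$ is attained with error $(1+\varepsilon)\tau$ for every fixed $\varepsilon>0$.

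## 1 Introduction

Many data sets and linear operators are stored as three-way arrays and have to be compressed before use. The t-product of Kilmer and Martin [1] views such an array as a matrix whose entries, the tubes, multiply by circular convolution. The associated t-SVD gives optimal approximations of a prescribed tubal rank [1, 2], and Zhang et al. [3] reduced its cost by randomization. Liu and Gu [4], building on the matrix method of [5], replaced the prescribed rank by a threshold $\tau$. Their algorithm r-TuRank estimates the numerical rank of each Fourier slice and returns an approximation of the resulting tubal rank.

However, these methods factor $\lceil (n_3+1)/2\rceil$ slices and generally return tubes with $n_3$ nonzero entries. This is so even if $\mathcal A$ has only $d+1\ll n_3$ consecutive nonzero frontal slices, as when it represents a short multichannel filter acting on long signals. Such a tensor is determined by $d+1$ Fourier slices, and for $\tau=0$ it is its own approximation. One may therefore hope to improve the methods of [4] so that they return tubes of length $O(d)$ with error $O(\tau)$, perhaps at a slightly larger tubal rank.

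The closest earlier work concerns polynomial matrices. Byers, He and Mehrmann [6] and Giesbrecht, Haraldson and Labahn [7] study the nearest polynomial matrix of lower rank when the degree is kept fixed. In signal processing the degree is allowed to grow, and approximate polynomial eigenvalue decompositions are known to exist [8, 9]. Oswald and Shingel [10] give rates for approximating unitary loops of a fixed size by polynomial loops. Kressner and Lam [11] approximate a parameter-dependent matrix with one fixed sketch, but the result is generally not polynomial in the parameter. To our knowledge, the degree needed for a given rank and threshold has not been determined.

Write $\kappa$ for a bound on $\|\mathcal A\|_2/\tau$, $k$ for the numerical tubal rank, $R$ for the permitted tubal rank, and $m=\lfloor R/k\rfloor$. For $1\le m\le d$ we obtain three results.

- **A lower bound (Theorem 3.1).** For large $\kappa$ and $n_3$, an explicit tensor forces tube length $\Omega(d\kappa^{1/m}/m)$ at error $O(\tau)$. Every Fourier slice of this tensor has a wide singular value gap. For $R=k=d=1$ it is a $2\times2\times n_3$ tensor with two nonzero frontal slices.

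- **An upper bound (Theorem 4.1).** Length $O(m^3d\kappa^{1/m})$ always suffices for spectral error $2(1+\frac2\pi\ln m)\tau$. The constant does not depend on $k,n_1,n_2,n_3$, and there is no factor $\ln\kappa$. For $R=k$, length $O(\varepsilon^{-5/2}d\kappa)$ suffices for error $(1+\varepsilon)\tau$.

- **The exact order (Corollary 4.1).** For fixed $m$ and large $\kappa$ and $n_3$, the worst-case length at this accuracy is $\Theta(d\kappa^{1/m})$. Raising the tubal rank from $k$ to $2k-1$ does not change the order, while rank $2k$ replaces $\kappa$ by $\sqrt\kappa$.

In what follows, $C$ denotes an absolute constant that may change from line to line. For a matrix $A$, we write $A^H$, $\bar A$, $\operatorname{Ran}(A)$ and $\sigma_j(A)$ for its conjugate transpose, entrywise conjugate, range and $j$-th largest singular value. An unmarked norm is the spectral or Euclidean norm, and $P_U$ is the orthogonal projector onto a subspace $U$.

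## 2 Preliminaries

### 2.1 Basic definitions

Let $\mathcal A\in\mathbb R^{n_1\times n_2\times n_3}$ have frontal slices $\mathcal A^{(j)}$, indexed modulo $n_3$.

**Definition 2.1 (tube length and symbol).** The tube length $\operatorname{len}(\mathcal A)$ is the least $L$ such that the nonzero frontal slices lie in $L$ cyclically consecutive positions. If these positions are $j+1$, with $j$ in an interval $I$ of $L$ integers, we call
$$A(z)=\sum_{j\in I}\mathcal A^{(j+1)}z^j$$
a symbol of $\mathcal A$.

The Fourier slices $\widehat{\mathcal A}^{(i)}$ are the values of a symbol at the $n_3$-th roots of unity. The t-product $\mathcal X*\mathcal Y$ multiplies corresponding Fourier slices. As in [4],
$$\|\mathcal A\|_2=\max_i\|\widehat{\mathcal A}^{(i)}\|,\qquad \|\mathcal A\|_F^2=\sum_j\|\mathcal A^{(j)}\|_F^2=\frac1{n_3}\sum_i\|\widehat{\mathcal A}^{(i)}\|_F^2 .$$

**Definition 2.2 (tubal rank and numerical tubal rank).** The tubal rank is $\operatorname{rank}_t(\mathcal A)=\max_i\operatorname{rank}\widehat{\mathcal A}^{(i)}$. The numerical tubal rank within $\tau>0$ is the least $k$ such that $\sigma_{k+1}(\widehat{\mathcal A}^{(i)})\le\tau$ for all $i$.

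The truncated t-SVD $\mathcal A_k$ keeps the $k$ leading singular triplets of each Fourier slice. It is real and optimal in both norms, and $\|\mathcal A-\mathcal A_k\|_2=\max_i\sigma_{k+1}(\widehat{\mathcal A}^{(i)})$.

A matrix function $F$ on $\mathbb R$ is called *conjugate symmetric* if it is $2\pi$-periodic and $F(-t)=\overline{F(t)}$. A conjugate symmetric trigonometric polynomial of degree $D$ has real coefficients. Its values on the grid $\mathbb G=(2\pi/n_3)\mathbb Z$ are thus the Fourier slices of a real tensor of tube length at most $2D+1$.

### 2.2 Review of polynomial inequalities and subspace rotations

Put $\Lambda_m=1+\frac2\pi\ln m$. We use the following classical facts [12, 13]. They extend to matrix functions $F$ by considering $\operatorname{Re}(u^HFv)$ for unit vectors $u,v$.

**(F1)** If $F$ is a finite sum of exponentials with frequencies in $[-D,D]$, then $\sup\|F'\|\le D\sup\|F\|$ (Bernstein's inequality).

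**(F2)** Let $f$ be an algebraic polynomial of degree less than $m$, with maximum norm $\mu$ on $[t_0-H,t_0+H]$. Then $\mu$ is at most $\Lambda_m$ times the maximum of $\|f\|$ at the $m$ Chebyshev nodes of this interval. Moreover, $\|f'\|\le m^2\mu/H$ on the interval, and $\|f(t)\|\le(2v)^m\mu$ if $v=|t-t_0|/H\ge1$.

**(F3)** If $f$ has degree less than $m$ and interpolates $F$ at distinct points $x_1,\dots,x_m$, then
$$\|F(t)-f(t)\|\le\frac{\sup\|F^{(m)}\|}{m!}\prod_l|t-x_l|.$$

Suppose that the exponents of a Laurent polynomial $E$ lie in an interval of length at most $n_3/\pi$. Every real number is within $\pi/n_3$ of $\mathbb G$, so centering the frequencies and applying (F1) gives
$$\max_{|z|=1}\|E(z)\|\le2\max_{z^{n_3}=1}\|E(z)\|.\tag{2.1}$$

**Lemma 2.1 (Jackson kernel).** For an integer $p\ge1$, let $K_p$ be the multiple of
$$f(y)=\Big(\frac{\sin(py/2)}{p\sin(y/2)}\Big)^{2m+2}$$
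with integral one over $[-\pi,\pi]$. It is an even nonnegative trigonometric polynomial of degree $(m+1)(p-1)$, and for $a>0$,
$$\int_{a<|y|\le\pi}K_p(y)\Big(\frac{|y|}a\Big)^mdy\le\pi\Big(\frac\pi{pa}\Big)^{2m+1},\qquad\int_{-\pi}^\pi K_p(y)|y|\,dy\le\frac{14}p .$$

*Proof.* For $|y|\le2/(p\sqrt{m+1})$ we have $f(y)\ge(1-p^2y^2/24)^{2m+2}\ge2/3$. Hence $\int f\ge2/(p(m+1))$. Integrating the bound $f(y)\le(\pi/(p|y|))^{2m+2}$ gives the first estimate. With $a=\pi/p$, it bounds the first moment by $(1+\pi)a\le14/p$. ∎

For a unitary $S$ and $0\le\lambda\le1$, define $S^\lambda$ using arguments in $(-\pi,\pi]$. By the spectral theorem, $S^\lambda$ is $\pi$-Lipschitz in $\lambda$, preserves the invariant subspaces of $S$, and satisfies
$$\|(S^\lambda-I)x\|\le\|(S-I)x\|.\tag{2.2}$$

Let $U,U'$ be subspaces of equal dimension. The whole space is the orthogonal sum of $U\cap U'$, $(U+U')^\perp$ and a number of planes. In a suitable orthonormal basis, each plane meets $U$ in the span of $(1,0)^T$ and $U'$ in the span of $(\cos\phi,\sin\phi)^T$, where $0<\phi\le\pi/2$. A *direct rotation* $T$ from $U$ to $U'$ rotates each plane by its angle and fixes the rest [14]. It can be chosen real if $P_U$ and $P_{U'}$ are real. If $P=P_U$ and $P'=P_{U'}$ satisfy $\|P'-P\|<1$, then
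$$T=\big(P'P+(I-P')(I-P)\big)\big(I-(P'-P)^2\big)^{-1/2}.\tag{2.3}$$

**Lemma 2.2.** For a vector $x$, put $\Delta^2=\operatorname{dist}(x,U)^2+\operatorname{dist}(x,U')^2$. Then
$$\|(T-I)x\|\le\sqrt2\,\Delta,\qquad\operatorname{dist}(x,T^\lambda U)\le\Delta\quad(0\le\lambda\le1).$$

*Proof.* It suffices to consider one plane. Put $\nu_\psi=(-\sin\psi,\cos\psi)^T$. The smallest eigenvalue of $\nu_0\nu_0^T+\nu_\phi\nu_\phi^T$ is $1-\cos\phi$, and $\|(T-I)x\|^2=2(1-\cos\phi)\|x\|^2$. This gives the first bound.

Next, $\nu_{\lambda\phi}=a\nu_0+b\nu_\phi$ with $a,b\ge0$. Since $\nu_0^T\nu_\phi\ge0$, we have $a^2+b^2\le1$. The Cauchy–Schwarz inequality gives the second bound. ∎

## 3 Lower bound on the tube length

The resolvent of a nilpotent Jordan block is close to rank one near the eigenvalue. This is a simple case of the singular value splitting of Toeplitz matrices [15]. We arrange for the splitting to hold on the whole unit circle, while the symbol equals the identity at a point just inside it.

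Let $1\le k\le R$, $m=\lfloor R/k\rfloor\le d$ and $\alpha\ge1$. Set
$$n=(m+1)k,\qquad\theta=1-\frac Rn,\qquad\tau=\frac1{6\alpha},\qquad\xi=\frac{\kappa^{1/m}}{(7\alpha)^{1+1/m}}.$$
Note that $0<\theta\le1/(m+1)$, with equality when $R=mk$. Assume $\xi\ge2$, and put $r=(\xi-1)/(\xi+1)$ and $g=\lfloor d/m\rfloor$. Let $Z$ be the nilpotent Jordan block of order $m+1$. Define $\mathcal A\in\mathbb R^{n\times n\times n_3}$ by the symbol
$$A(z)=\big(I-w(z)Z\big)^{-1}\otimes I_k=\sum_{l=0}^mw(z)^lZ^l\otimes I_k,\qquad w(z)=7\alpha\,\frac{z^g-r}{1-r}.\tag{3.1}$$

**Theorem 3.1.** With this notation, let $\xi\ge2$ and $n_3\ge6d$. Then $\operatorname{len}(\mathcal A)\le d+1$, $\|\mathcal A\|_2\le\kappa\tau$, and
$$\sigma_{k+1}(\widehat{\mathcal A}^{(i)})\le\tau,\qquad\sigma_k(\widehat{\mathcal A}^{(i)})\ge42\alpha^2\tau\qquad(1\le i\le n_3).$$
Every $\mathcal B$ with $\operatorname{rank}_t(\mathcal B)\le R$ and $\|\mathcal A-\mathcal B\|_2\le\alpha\tau$ satisfies
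$$\operatorname{len}(\mathcal B)\ge\min\Big\{\frac{\theta n_3}4,\ \frac{d\,\kappa^{1/m}}{4m(7\alpha)^{1+1/m}}\Big\}.\tag{3.2}$$
If also $n_3\ge d\xi$, then (3.2) holds for every $\mathcal B$ with $\operatorname{rank}_t(\mathcal B)\le R$ and $\|\mathcal A-\mathcal B\|_F\le\alpha\sqrt\theta\,\|\mathcal A-\mathcal A_k\|_F$.

*Proof.* The symbol has real coefficients and degree $mg\le d$. On the unit circle, $7\alpha\le|w|\le7\alpha\xi$. The matrix $wZ$ has $m$ singular values equal to $|w|$, so $\sigma_m(I-wZ)\ge|w|-1$. Hence
$$\sigma_{k+1}(A(z))\le\frac1{|w|-1}\le\frac7{6|w|}\le\tau\qquad(|z|=1).\tag{3.3}$$
The corner entry $w^m$ gives $\sigma_k(A(z))\ge7\alpha=42\alpha^2\tau$. Summing the series in (3.1) gives $\|A(z)\|\le\frac76(7\alpha\xi)^m=\kappa\tau$.

*Spectral norm.* Let $L=\operatorname{len}(\mathcal B)$, and assume $L<\theta n_3/4$, since otherwise (3.2) holds. The slice $\mathcal A^{(1)}=A(0)$ has unit diagonal. By the inverse Fourier transform, every frontal slice of $\mathcal A-\mathcal B$ has norm at most $\alpha\tau=1/6$. Thus $\mathcal B^{(1)}\ne0$, and $\mathcal B$ has a symbol $B$ whose exponents lie in an interval of $L$ integers containing $0$.

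Let $\rho$ be the largest order of a minor of $B(z)$ that is not identically zero. Such a minor is a monomial times a polynomial of degree less than $nL$. If $\rho>R$, the corresponding submatrix has nullity at least $\rho-R$ at each $n_3$-th root of unity, so the minor vanishes there to at least that order. Therefore $(\rho-R)n_3\le nL<\theta n\,n_3/4$. As $n-R=\theta n$, we obtain
$$\dim\ker B(z)\ge\tfrac34\theta n>0\qquad\text{for all }z\ne0.$$
Put $E=A-B$. If $z^g=r$, then $A(z)=I$, so $E(z)$ acts as the identity on $\ker B(z)$. Thus
$$\|E(z)\|\ge1,\qquad\|E(z)\|_F^2\ge\tfrac34\theta n\qquad(z^g=r).\tag{3.4}$$

The exponents of $E$ lie in an interval of length at most $L+d\le n_3/8+n_3/6<n_3/\pi$. By (2.1), $\|E(z)\|\le1/3$ on the unit circle. Since $z^LE(z)$ is a polynomial, the maximum principle and (3.4) give
$$r^{L/g}\le1/3.\tag{3.5}$$
By convexity, $\ln(1/r)=2\operatorname{artanh}(1/\xi)\le(2/\xi)\ln3$ for $\xi\ge2$. It follows that $L\ge g\xi/2\ge d\xi/(4m)$, which proves (3.2).

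*Frobenius norm.* As $z$ runs over the $n_3$-th roots of unity, $z^g$ runs uniformly over the $n'$-th roots, where $n'\ge n_3/g\ge\xi$. The Fourier series of the Poisson kernel and the bound $r^{n'}\le e^{-2}$ give
$$\frac1{n_3}\sum_{z^{n_3}=1}\frac1{|z^g-r|^2}=\frac{1+r^{n'}}{(1-r^{n'})(1-r^2)}\le\frac2{1-r^2}.$$
With (3.3), this yields $\|\mathcal A-\mathcal A_k\|_F^2\le n/(18\alpha^2\xi)$, and so $\|\mathcal A-\mathcal B\|_F^2\le\theta n/(18\xi)$. Since $\|A(0)\|_F^2\ge n$, again $\mathcal B^{(1)}\ne0$. Assuming $L<\theta n_3/4$, we obtain (3.4) as before.

Write $E(z)=\sum_{j>-L}E_jz^j$, so that $\sum_j\|E_j\|_F^2=\|\mathcal A-\mathcal B\|_F^2$. Average (3.4) over the $g$ solutions of $z^g=r$ and apply the Cauchy–Schwarz inequality:
$$\tfrac34\theta n\le\sum_{c=0}^{g-1}\Big\|\sum_{j\equiv c\ (\mathrm{mod}\ g)}E_jr^{j/g}\Big\|_F^2\le\frac{\theta n}{18\xi}\cdot\frac{r^{-2L/g}}{1-r^2}.$$
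Here $1/(1-r^2)=(\xi+1)^2/(4\xi)\le9\xi/16$. Hence $r^{-2L/g}\ge24$, and (3.5) holds again. ∎

**Remark 3.1.** The theorem does not depend on how $\mathcal B$ is computed. Suppose that a variant of r-TuRank factors the symbol at $N$ equispaced frequencies and extends the two factors by trigonometric interpolation. Its output has tube length $O(N)$, so (3.2) bounds $N$ from below up to a constant. The bound also covers an inexact tensor singular value thresholding step of tubal rank at most $R$ and error at most $(\alpha-1)\tau$, since the exact step is within $\tau$ of $\mathcal A$. Finally, increasing $\alpha$ makes the gap ratio exceed any fixed number without changing the exponent of $\kappa$.

## 4 Short-tube approximation within a given threshold

In this section, $\mathcal A$ is any real tensor with $\operatorname{len}(\mathcal A)\le d+1$, numerical tubal rank at most $k$ within $\tau$, and $\|\mathcal A\|_2\le\kappa\tau$, where $\kappa\ge1$. Let $1\le m\le d$. By scaling, a cyclic shift, and padding with zero horizontal slices, we may assume that $\tau=1$, that the symbol is a polynomial of degree at most $d$, and that $n_1\ge mk$. We now write $A(t)$ for its value at $z=e^{-\mathrm it}$, and $\Lambda$ for $\Lambda_m$.

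The dominant subspaces of $m$ nearby slices span a space that approximates $A$ on an arc of length about $m\kappa^{-1/m}/d$. We join these local spaces into a continuous path without increasing their dimension. Replacing the path directly by a polynomial would require accuracy $1/\kappa$, because $A$ may have norm $\kappa$. We avoid this by passing from coarse to fine scales, so that each smoothing error multiplies only a residual of the current size.

Fix $0<\beta\le1/20$. Put $M=2\kappa$ and $J=\lceil\log_2M\rceil$, and define the scales $h_j=2^{j/m}h_0$ by
$$\frac{M(6dh_j)^m}{m!}=2^j\beta,\qquad0\le j\le J.\tag{4.1}$$
Since $(m/e)^m\le m!\le m^m$,
$$h_j<\frac m{6d}\le\frac16\quad(j<J),\qquad\frac1{h_0}\le\frac{Cd}m\Big(\frac\kappa\beta\Big)^{1/m}.\tag{4.2}$$
In Lemmas 4.1–4.4 we assume
$$n_3\ge50m^3/h_0.\tag{4.3}$$
Then $n_3\ge\pi d$, and (2.1) gives $\|A(t)\|\le M$ for all $t$.

A *path* is a conjugate symmetric Lipschitz function $P(s)$ whose values are orthogonal projectors of rank $mk$ on $\mathbb C^{n_1}$. We call it *$(h,\eta)$-accurate* if, for all $s,t\in\mathbb R$,
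$$\|(I-P(s))A(t)\|\le\eta\,\omega\Big(\frac{|t-s|}h\Big),\qquad\omega(u)=\begin{cases}1,&u\le2,\\u^m,&u>2.\end{cases}$$
It suffices to construct $P$ on $[0,\pi]$ with real values at both ends. Reflection and periodic extension preserve both the accuracy and the Lipschitz constant.

### 4.1 Paths of approximate ranges

**Lemma 4.1.** For $0\le j<J$ there is an $(h_j,\,1.91\cdot2^j\Lambda)$-accurate path with Lipschitz constant at most $2\pi/h_j$.

*Proof.* Write $h=h_j$ and fix $t_0\in\mathbb R$. Move each of the $m$ Chebyshev nodes of $[t_0-3h,t_0+3h]$ by at most $2\pi/n_3$ to a point $x_l\in\mathbb G$ of the same interval. Let $f$ have degree less than $m$ and maximum norm $\mu$ on the interval. By (F2), (4.3) and $\Lambda\le m$,
$$\mu\le\Lambda\max_l\|f(x_l)\|+\Lambda\frac{2\pi}{n_3}\frac{m^2}{3h}\mu\le\Lambda\max_l\|f(x_l)\|+\frac\mu{20}.$$
Thus $\mu\le\frac{20}{19}\Lambda\max_l\|f(x_l)\|$. In particular, the $x_l$ are distinct.

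Choose a subspace $U$ of dimension $mk$ that contains a dominant $k$-dimensional left singular subspace of each $A(x_l)$. The function $F=(I-P_U)A$ satisfies $\|F(x_l)\|\le1$, and $\|F^{(m)}\|\le d^mM$ by (F1). Put $\eta=\frac{20}{19}\Lambda+2^j\beta$ and $v=|t-t_0|/(3h)$. Applying (F2), (F3) and (4.1) to the interpolant of $F$, we get
$$\|(I-P_U)A(t)\|\le\begin{cases}\eta,&v\le1,\\\eta(2v)^m,&v>1.\end{cases}\tag{4.4}$$
If $|s-t_0|\le h$ and $u=|t-s|/h$, then $v\le(u+1)/3$, and the right side is at most $\eta\,\omega(u)$.

For $t_0\in\{0,\pi\}$ we need a real projector. In this case $A(2t_0-t)=\overline{A(t)}$, so $\bar P_U$ also satisfies (4.4). The real matrix $G=(P_U+\bar P_U)/2$ has Rayleigh quotient at most $1/2$ on $U^\perp$. Hence at most $mk$ of its eigenvalues exceed $1/2$. A real projector $P^\circ$ onto $mk$ leading eigenvectors of $G$ therefore satisfies
$$I-P^\circ\preceq2(I-G)=(I-P_U)+(I-\bar P_U).$$
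So $P^\circ$ satisfies (4.4) with an extra factor $\sqrt2$.

Divide $[0,\pi]$ into equal cells of length between $h/2$ and $h$. Attach the above subspaces to the division points, using $P^\circ$ at $0$ and $\pi$. On a cell whose end subspaces are $U$ and $U'$, take $T^\lambda U$, where $T$ is a direct rotation from $U$ to $U'$ and $\lambda$ is the affine coordinate of the cell. The resulting projector has Lipschitz constant at most $2\pi/h$. No cell contains both $0$ and $\pi$, so Lemma 2.2 shows that the path is $(h,\sqrt3\,\eta)$-accurate. Finally, $\sqrt3\,(\frac{20}{19}+\frac1{20})<1.91$. ∎

For $m=1$ the subspaces can be joined with almost no loss.

**Lemma 4.2.** If $m=1$, there is an $(h_0,1+3\beta)$-accurate path with Lipschitz constant at most $C\beta^{-1/2}/h_0$.

*Proof.* By (F1) and (4.1), $\|A(t)-A(s)\|\le\beta|t-s|/(6h_0)$. By (4.3), it follows that $\sigma_{k+1}(A(t))\le1+\beta/6$ for every $t$. Divide $[0,\pi]$ as before. At each division point $a$, choose a dominant $k$-dimensional left singular subspace $U_a$ of $A(a)$, with a real projector at $0$ and $\pi$.

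Consider a cell $[a,b]$. Every unit vector $x$ in $U_a^\perp$ or $U_b^\perp$ satisfies $\|A(a)^Hx\|\le1+\beta$. Let $\Pi$ be the spectral projector of $A(a)A(a)^H$ for the eigenvalues above $(1+\beta)^4$. Then $U_a^\perp\subseteq\ker\Pi$. For a unit vector $x\in U_b^\perp$ we have $\|\Pi x\|\le1/(1+\beta)$, and hence
$$\|(I-\lambda\Pi)x\|^2\ge1-(1+\beta)^{-2}\ge\beta\qquad(0\le\lambda\le1).$$
The spaces $(I-\lambda\Pi)U_b^\perp$ therefore have constant dimension, and their projectors are $2\beta^{-1/2}$-Lipschitz in $\lambda$.

The quadratic form of $A(a)A(a)^H-(1+\beta)^2I$ is nonpositive on $U_b^\perp$. It stays nonpositive on these spaces, because $I-\lambda\Pi$ shrinks only spectral components on which the form is positive. At $\lambda=1$ we reach a subspace of $\ker\Pi$, which we rotate onto $U_a^\perp$ inside $\ker\Pi$.

Traverse these two stages on the two halves of the cell, starting from $b$, and take orthogonal complements. This gives the stated Lipschitz constant and $\|(I-P(s))A(a)\|\le(1+\beta)^2$. With $u=|t-s|/h_0$,
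$$\|(I-P(s))A(t)\|\le(1+\beta)^2+\beta(u+1)/6\le(1+3\beta)\,\omega(u).\qquad∎$$

The next lemma maps one path onto another while nearly fixing every vector that is close to both. It spreads a mismatch over an interval by a fractional matrix power, a device also used to construct Wannier functions [16].

**Lemma 4.3.** Let $P,Q$ be paths with Lipschitz constant at most $\gamma$, where $\gamma\ge1$. There is a conjugate symmetric unitary function $V$ with Lipschitz constant at most $C\gamma$ such that $VQ=PV$ and, for all $s$ and $x$,
$$\|(V(s)-I)x\|\le14\max_{|s'-s|\le1/\gamma}\max\big\{\|(I-P(s'))x\|,\ \|(I-Q(s'))x\|\big\}.\tag{4.5}$$

*Proof.* Divide $[0,\pi]$ into equal cells of length between $1/(4\gamma)$ and $1/(2\gamma)$. At each division point $a$, let $V(a)$ be a direct rotation from $\operatorname{Ran}Q(a)$ to $\operatorname{Ran}P(a)$, chosen real at $0$ and $\pi$.

On a cell $[a,b]$, let $T_P(s)$ be the direct rotation from $\operatorname{Ran}P(a)$ to $\operatorname{Ran}P(s)$, and define $T_Q(s)$ likewise. The projectors vary by at most $1/2$ on the cell. Expanding (2.3) in a power series shows that $T_P$ and $T_Q$ are $C\gamma$-Lipschitz. The unitary matrix
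$$S=V(a)^HT_P(b)^HV(b)T_Q(b)$$
preserves $\operatorname{Ran}Q(a)$. Define
$$V(s)=T_P(s)V(a)S^{(s-a)/(b-a)}T_Q(s)^H.$$
This function takes the prescribed values at $a$ and $b$, is $C\gamma$-Lipschitz, and maps $\operatorname{Ran}Q(s)$ onto $\operatorname{Ran}P(s)$.

For unitary $T$, the quantity $\|(T-I)x\|$ is subadditive under products and unchanged by inversion. By (2.2), $\|(V(s)-I)x\|$ is therefore bounded by a sum of seven such quantities for direct rotations. By Lemma 2.2, each is at most twice the maximum in (4.5). Extend $V$ by conjugate symmetry. ∎

### 4.2 Construction and theoretical results

Let $\Gamma\ge1$, and let $P_0,\dots,P_{J-1}$ be paths such that
$$P_j\text{ is }(h_j,2^{j+1}\Lambda)\text{-accurate and has Lipschitz constant at most }\Gamma/h_j.\tag{4.6}$$
Let $X_J$ be any constant real $n_1\times mk$ matrix with orthonormal columns. Since $M\le2^J$, the constant path $P_J=X_JX_J^T$ also satisfies (4.6).

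**Algorithm 4.1** (Coarse-to-fine construction of short factors)

*Input:* the paths $P_j$ and a parameter $N\ge5$. Set $Y_J=0$. For $j=J-1,\dots,0$:

1. Obtain $V_j$ from Lemma 4.3 with $P=P_j$, $Q=P_{j+1}$ and $\gamma=\Gamma/h_j$. Set $W_j^\circ=P_jV_j$.
2. Set $p_j=\lceil\Gamma Nm\,2^{j/(2m)}/h_j\rceil$ and $W_j(t)=\int_{-\pi}^\pi K_{p_j}(y)W_j^\circ(t-y)\,dy$.
3. Set $X_j=W_jX_{j+1}$ and $Y_j=Y_{j+1}+X_j^H(A-X_jY_{j+1})$.

*Output:* $X_0$ and $Y_0$.

**Lemma 4.4.** Assume (4.6), let $P_0$ also be $(h_0,\eta)$-accurate, and let $N$ exceed a sufficiently large absolute constant. Then $X_0$ and $Y_0$ are conjugate symmetric trigonometric polynomials of degree at most $d+C\Gamma Nm^4/h_0$, and
$$\sup_t\|A(t)-X_0(t)Y_0(t)\|\le\eta+C\Lambda/N.$$

*Proof.* All steps preserve conjugate symmetry. Norms of functions below are suprema over $t$. We repeatedly use $\sum_{i\ge j}2^{-i/(2m)}\le Cm\,2^{-j/(2m)}$.

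*Degrees.* Lemma 2.1 and $h_j=2^{j/m}h_0$ give
$$\deg W_j\le\frac{2\Gamma Nm^2\,2^{-j/(2m)}}{h_0},\qquad\deg X_j\le\sum_{i\ge j}\deg W_i\le\frac{C\Gamma Nm^3\,2^{-j/(2m)}}{h_0}.$$
Also $\deg Y_j\le\max\{d,\deg Y_{j+1}\}+2\deg X_j$. Summing over $j$ proves the degree bound.

*Near orthogonality.* The function $W_j^\circ$ has norm one and is $C\Gamma/h_j$-Lipschitz. By Lemma 2.1,
$$\|W_j\|\le1,\qquad\|W_j-W_j^\circ\|\le\frac{C\,2^{-j/(2m)}}{Nm}.$$
The matrix $X_j^\circ=W_j^\circ\cdots W_{J-1}^\circ X_J$ has orthonormal columns that span $\operatorname{Ran}P_j$. We have $\|X_j\|\le1$, and telescoping gives $\|X_j-X_j^\circ\|\le C/N$. Since $(I-P_j)W_j^\circ=0$, it follows that
$$\|X_jX_j^H-P_j\|\le C/N,\qquad\|(I-X_jX_j^H)W_j\|\le C/N,\qquad\|I-X_jX_j^H\|\le1.\tag{4.7}$$

*Action on $A$.* Write $I-W_j^\circ=(I-P_j)+P_j(I-V_j)$. By (4.5), (4.6) and $h_{j+1}\ge h_j$,
$$\|(I-W_j^\circ(t-y))A(t)\|\le C2^j\Lambda\,\omega\Big(\frac{|y|}{h_j}+1\Big)\le C2^j\Lambda\begin{cases}1,&|y|\le h_j,\\(2|y|/h_j)^m,&|y|>h_j.\end{cases}\tag{4.8}$$
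Since $p_jh_j\ge N\ge5$, Lemma 2.1 gives
$$\int_{h_j<|y|\le\pi}K_{p_j}(y)\Big(\frac{2|y|}{h_j}\Big)^mdy\le2^m\pi\Big(\frac\pi N\Big)^{2m+1}\le\frac{\pi^2}N.\tag{4.9}$$
Integrating (4.8), we obtain $\|(I-W_j)A\|\le C2^j\Lambda$.

*Residuals.* Put $E_j=A-X_jY_j$. Step 3 gives the identity
$$E_j=(I-X_jX_j^H)\big[(I-W_j)A+W_jE_{j+1}\big].\tag{4.10}$$
By (4.7), there is an absolute constant $C_1\ge1$ with
$$\|E_j\|\le C_12^j\Lambda+(C_1/N)\|E_{j+1}\|.$$
Take $N\ge4C_1$. Since $\|E_J\|\le M\le2^J$, downward induction gives $\|E_j\|\le2C_12^j\Lambda$.

*The last step.* Apply (4.7) once more to (4.10) with $j=0$:
$$\|E_0(t)\|\le\int_{-\pi}^\pi K_{p_0}(y)\,\big\|(I-P_0(t))(I-W_0^\circ(t-y))A(t)\big\|\,dy+\frac{C\Lambda}N.$$
By (4.8) and (4.9), the range $|y|>h_0$ contributes at most $C\Lambda/N$. For $|y|\le h_0$, replacing $P_0(t)$ by $P_0(t-y)$ changes the norm by at most $C\Lambda\Gamma|y|/h_0$. By Lemma 2.1, this change integrates to at most $C\Lambda/N$. Finally, $(I-P_0)(I-W_0^\circ)=I-P_0$, and $\|(I-P_0(t-y))A(t)\|\le\eta$ for $|y|\le h_0$. ∎

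**Theorem 4.1.** Let $\mathcal A\in\mathbb R^{n_1\times n_2\times n_3}$ have tube length at most $d+1$ and numerical tubal rank at most $k$ within $\tau$. Suppose that $\|\mathcal A\|_2\le\kappa\tau$ with $\kappa\ge1$, and let $1\le m\le d$.

(a) There are $\mathcal X\in\mathbb R^{n_1\times mk\times n_3}$ and $\mathcal Y\in\mathbb R^{mk\times n_2\times n_3}$ such that
$$\|\mathcal A-\mathcal X*\mathcal Y\|_2\le2\Lambda_m\tau,$$
and $\mathcal X$, $\mathcal Y$ and $\mathcal X*\mathcal Y$ have tube length at most $Cm^3d\kappa^{1/m}$.

(b) If $m=1$ and $0<\varepsilon\le1$, the same holds with error $(1+\varepsilon)\tau$ and tube lengths at most $C\varepsilon^{-5/2}d\kappa$.

*Proof.* Take $\beta=1/20$ in (a) and $\beta=\varepsilon/20$ in (b). If (4.3) fails, then (4.2) shows that $n_3$ itself is below the asserted length. In that case the factors of $\mathcal A_k$, padded with zeros, suffice. Now assume (4.3).

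For (a), apply Lemma 4.4 to the paths of Lemma 4.1, with $\Gamma=2\pi$ and $\eta=1.91\Lambda$. A large absolute constant $N$ makes the error at most $2\Lambda$. By (4.2), the degrees are at most $Cm^3d\kappa^{1/m}$.

For (b), replace $P_0$ by the path of Lemma 4.2. Then we may take $\Gamma=C\varepsilon^{-1/2}$ and $\eta=1+3\varepsilon/20$, and $1/h_0\le Cd\kappa/\varepsilon$. The choice $N=C/\varepsilon$ gives error at most $1+\varepsilon$ and degrees at most $C\varepsilon^{-5/2}d\kappa$.

In both cases, take the values of $X_0$ and $Y_0$ on $\mathbb G$ as the Fourier slices of $\mathcal X$ and $\mathcal Y$. ∎

For given $k,R,d,\kappa,\alpha,n_3$, let $L^*$ be the least $L$ with the following property. For all $n_1,n_2,\tau$, every tensor $\mathcal A$ as in Theorem 4.1 has a real approximation $\mathcal B$ with
$$\operatorname{rank}_t(\mathcal B)\le R,\qquad\|\mathcal A-\mathcal B\|_2\le\alpha\tau,\qquad\operatorname{len}(\mathcal B)\le L.$$

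**Corollary 4.1.** Let $1\le m=\lfloor R/k\rfloor\le d$. Let $\alpha>1$ if $m=1$, and $\alpha\ge2\Lambda_m$ otherwise. If $\kappa\ge2^m(7\alpha)^{m+1}$ and $n_3\ge6d$, then
$$c_1\min\Big\{\Big(1-\frac R{(m+1)k}\Big)n_3,\ d\kappa^{1/m}\Big\}\le L^*\le c_2\min\{n_3,\ d\kappa^{1/m}\},$$
where $c_1,c_2>0$ depend only on $m$ and $\alpha$. In particular, $L^*=\Theta(\min\{n_3,d\kappa^{1/m}\})$ if $R=mk$. For every $mk\le R<(m+1)k$, we have $L^*=\Theta(d\kappa^{1/m})$ once $n_3\ge kd\kappa^{1/m}$.

*Proof.* Combine Theorems 3.1 and 4.1 with $\operatorname{len}(\mathcal B)\le n_3$. The last assertion uses $\theta\ge1/((m+1)k)$. ∎

**Remark 4.1.** The dependence on $\kappa$ ends at $R=(d+1)k$. For $n_3>d$, choose $d+1$ of the $n_3$-th roots of unity whose Vandermonde determinant has maximal modulus. By Cramer's rule, their Lagrange polynomials have modulus at most one at all the roots. Projecting $A$ onto the sum of the dominant subspaces at the chosen points gives tubal rank at most $(d+1)k$, tube length at most $d+1$ and error at most $(d+1)\tau$. Passing to the real projector $P^\circ$ of Lemma 4.1 costs a factor $\sqrt2$.

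**Remark 4.2.** Under (4.3), the proof of Theorem 4.1(a) uses the dominant subspaces of at most $\sum_{j<J}m(\lceil\pi/h_j\rceil+1)\le Cmd\kappa^{1/m}$ Fourier slices, however large $n_3$ is. It needs only that each has dimension at most $k$ and residual at most $\tau$. They may thus be supplied by the inner loop of r-TuRank whenever that loop attains these two bounds.

## 5 Conclusion

We have determined how far the tubes of a fixed-threshold low tubal-rank approximation can be shortened. For fixed $m=\lfloor R/k\rfloor\le d$, a fixed error factor as in Corollary 4.1, and large $\kappa$ and $n_3$, the worst-case length in the spectral norm is of order $d\kappa^{1/m}$. The lower bound holds even with a wide Fourier-domain gap, and the upper bound needs no gap. The optimal dependence on $m$ and on the error factor remains open. In the Frobenius norm we have proved only a lower bound.
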